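# The Exact Capacity Cost of Fair Size-Weighted Aggregation in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the decentralized patterns of FedUC, each aggregator averages neighboring models in proportion to their data sizes. This rule weights a sample by the amount of data around its aggregator, so training minimizes a distorted objective. We ask how much spare capacity the aggregators need before the choice of cluster sizes alone can correct this distortion on every topology. Suppose that all but a vanishing share of the samples must be weighted equally up to a factor $\lambda>1$. With $M$ aggregators, the necessary and sufficient capacity is $(1+o(1))\ln M/\kappa(\lambda)$ times the average cluster size, where $\kappa(\lambda)=2-2/\lambda$ for $\lambda\le2$ and $\kappa(\lambda)=1+\ln(\lambda/2)$ for $\lambda\ge2$. It follows that every $M$-vertex graph has an induced subgraph on $(\kappa(\lambda)-o(1))M/\ln M$ vertices whose degrees agree up to a factor $\lambda$, and that this constant is optimal. This closes, for every fixed $\lambda>1$, the polynomial gap left by Alon, Krivelevich and Sudakov.

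**Index Terms**—Federated learning, Hierarchical aggregation, Cluster sizes, Objective bias, Nearly regular subgraphs.

## 1 Introduction

Edge networks collect data at many workers, and federated learning (FL) trains a model on these data without moving them. Under hierarchical aggregation, workers report to aggregators, which then combine their cluster models. Ma *et al.* [1] proposed FedUC to construct the clusters for four inter-cluster patterns. In the two decentralized patterns, DecSyn and DecAsy, an aggregator averages the models in its neighborhood with weights proportional to the cluster sizes.

Choosing these sizes involves three difficulties.

- **Irregular Topology:** The weight of a sample is proportional to the total data in its aggregator's neighborhood. Changing one cluster therefore changes the weights in all adjacent clusters.
- **Limited Capacity:** Uploads share a channel and must meet a deadline, so the workers cannot be gathered at a few aggregators.
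- **Unknown Data:** Unequal weights are harmless if all clusters have the same distribution. Without that knowledge, a guarantee must come from the weights themselves.

In [1], the effect of topology on the sizes is studied by experiment, and FedUC is observed to send more workers to aggregators with more links. We ask: *how much capacity guarantees that some choice of cluster sizes weights the samples almost equally, whatever the topology?* The answer is governed by

$$
\kappa(\lambda)=\begin{cases}2-2/\lambda,&1<\lambda\le2,\\ 1+\ln(\lambda/2),&\lambda\ge2.\end{cases}\tag{1}
$$

Our contributions are the following.

- If every aggregator must be used and weighted fairly, unlimited capacity does not suffice. The optimal general guarantee on the weight ratio is $\sqrt\alpha$, where $\alpha$ is the independence number (Theorem 2).
- If a small share of the data may sit in relay clusters, a capacity logarithmic in the maximum degree suffices for any fixed ratio $\lambda>1$ (Theorem 3).
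- In terms of $M$, this capacity is optimal, including its leading constant, for every $\lambda>1$ (Theorem 4).
- Rounding to equal-size clusters determines the asymptotic size of the largest nearly regular induced subgraph that every graph must contain (Theorem 5).

## 2 Related Works

Earlier work treats the bias mainly through the averaging rule. Chen and Sayed [2] showed that diffusion algorithms minimize a combination of the local losses given by the Perron vector of the mixing matrix. DeFTA [3] points out that data-size weights are biased when degrees vary, and modifies the weights. Other methods adapt the topology or the mixing weights to the data [4], [5]. Here the rule and the topology are fixed, and only the cluster sizes are chosen.

The closest mathematical work is by Alon, Krivelevich and Sudakov [6]. Let $\mathrm{reg}(M,\lambda)$ be the largest $n$ such that every $M$-vertex graph has an induced subgraph on at least $n$ vertices with maximum degree at most $\lambda$ times its minimum degree. Such a subgraph is a set of aggregators on which equal-size clusters are weighted fairly. Table 1 compares our result with their bounds, which are the best earlier ones known to us. The case $\lambda=1$ is a problem of Erdős, Fajtlowicz and Staton, which we do not address.

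TABLE 1: Bounds on $\mathrm{reg}(M,\lambda)$ for fixed $\lambda$.

| Range | Lower bound [6] | Upper bound [6] | Asymptotic value (Theorem 5) |
|---|---|---|---|
| $\lambda=1+\epsilon$, $\epsilon$ small | $M^{\Omega(\epsilon^2/\ln(1/\epsilon))}$ | $O(M/\log M)$ | $\frac{2\epsilon}{1+\epsilon}M/\ln M$ |
| $\lambda>2.1$ | $M^{1-O(1/\lambda)}$ | $O(\lambda M/\log M)$ | $(1+\ln\frac\lambda2)M/\ln M$ |

Our proofs borrow ideas from two places. Lemma 1 is an elementary form of the continuation argument for functions that are quadratic at infinity, used in symplectic topology [7], [8]. Extracting a critical point by varying a parameter is in the spirit of Struwe's monotonicity trick [9]. The construction in Theorem 4 combines geometrically spaced degrees with an inhomogeneous random graph, and both devices appear separately in [6].

Section 3 describes the model, and Section 4 identifies the objective that is trained. Section 5 solves the sizing problem. Section 6 evaluates the grid of [1], and Section 7 concludes.

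## 3 Hierarchical Aggregation with Size-Weighted Averaging

This section describes the training procedure (Section 3.1) and the capacity constraint (Section 3.2). Table 2 lists the notation. For a nonnegative vector $x$, we write $|x|=\sum_jx_j$.

TABLE 2: Key Notations.

| Symbol | Semantics |
|---|---|
| $G$, $M$, $\Delta$ | Topology, number of aggregators, maximum degree |
| $\alpha$ | Independence number of $G$ |
| $B$ | Adjacency matrix of $G$ plus the identity |
| $D_j$, $c_j$ | Size and capacity of cluster $j$ |
| $(BD)_j$ | Load of $j$: the data in its closed neighborhood |
| $\beta_j=D_j/\sum_kD_k$ | Data share of cluster $j$ |
| $\pi_j=D_j(BD)_j/D^\top BD$ | Influence of cluster $j$ |

### 3.1 Training Procedure

There are $N$ workers, each with one unit of data, and $G$ is connected. Let $F_j$ be the average loss of the workers in cluster $j$. The goal is the minimizer $\mathbf w^*$ of $F=\sum_j\beta_jF_j$.

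Let $\Phi_j$ denote $T'$ gradient steps on $F_j$ with learning rate $\eta$. We use exact gradients to isolate the bias. One DecSyn round [1, Eq. (10)] is

$$
\mathbf w^j\leftarrow\sum_kS_{jk}\Phi_k(\mathbf w^k),\qquad S_{jk}=S_{jk}(D)=\frac{B_{jk}D_k}{(BD)_j}.\tag{2}
$$

An empty cluster has weight zero and relays nothing. We therefore require all $D_j>0$ for training.

### 3.2 Capacity Constraint

Suppose that local training takes time at most $L^c$ and an upload to aggregator $j$ takes at most $L_j^u$. Time-sharing then finishes within $L^c+D_jL_j^u$, with equality for identical workers. We accordingly model the deadline $L_j^{max}$ of [1] by

$$D_j\le c_j=(L_j^{max}-L^c)/L_j^u.$$

Sizes are treated as real numbers (see Remark 2). When all capacities equal $KN/M$, we call $K$ the *slack*.

## 4 Convergence Analysis

We state the assumptions (Section 4.1) and then relate the limit of training to the loads (Section 4.2).

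### 4.1 Assumptions

**Assumption 1:** *Every worker's loss is $L$-smooth and $\mu$-strongly convex.*

**Assumption 2:** *Every worker's gradient at $\mathbf w^*$ has norm at most $\zeta$.*

### 4.2 Analysis of the Limit

The following is the Perron-vector principle of [2], specialized to Eq. (2).

**Theorem 1:** *For $\eta\le1/L$, the cluster models converge linearly to limits within $O(\eta)$ of $\hat{\mathbf w}=\arg\min\sum_j\pi_jF_j$. Moreover,*

$$\|\hat{\mathbf w}-\mathbf w^*\|\le\frac\zeta\mu\|\pi-\beta\|_1,$$

*and for every size vector some losses attain half of this bound.*

*Proof:* The map (2) contracts the norm $\max_j\|\mathbf w^j\|$ by $(1-\mu\eta)^{T'}$. The matrix $S$ is irreducible and reversible with respect to $\pi$.

Put $g_j=\nabla F_j(\hat{\mathbf w})$. Since $\sum_j\pi_jg_j=0$, the equation $u=S(u-g)$ has a solution. For $z_j=\hat{\mathbf w}+\eta T'u_j$ we have $\Phi_j(z_j)=z_j-\eta T'g_j+O(\eta^2)$. Hence (2) moves $z$ by $O(\eta^2)$, and its fixed point is within $O(\eta)$ of $z$.

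Strong convexity gives $\mu\|\hat{\mathbf w}-\mathbf w^*\|\le\|\sum_j(\pi_j-\beta_j)\nabla F_j(\mathbf w^*)\|$, which proves the bound. For the last claim, give the workers in cluster $j$ the loss $\frac\mu2(w-\frac\zeta\mu\mathbf 1[\pi_j>\beta_j])^2$. □

**Remark 1:** *DecAsy, as specified in [1, Alg. 1], applies the same maximum-norm contraction to cached values. By the asynchronous convergence theorem [10, Sec. 6.2], it has the same limit if every aggregator updates infinitely often and staleness is bounded.*

The weight $\pi_j/\beta_j$ of a sample is proportional to its cluster's load. This motivates the next definition.

**Definition 1:** *A nonzero vector $D\ge0$ is $(\lambda,\delta)$-fair if there are $\theta>0$ and a set $W$ of aggregators such that*

$$\theta\le(BD)_j\le\lambda\theta\ \ (j\in W),\qquad\beta(W)\ge1-\delta,\qquad\pi(W)\ge1-\delta.$$

**Corollary 1:** *If $D$ is $(\lambda,\delta)$-fair, then $\|\pi-\beta\|_1\le\frac12\ln\lambda+4\delta$.*

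*Proof:* Conditioning on $W$ moves each distribution by at most $2\delta$ in $\ell_1$. After conditioning, the log-odds of any set under the two distributions differ by at most $\ln\lambda$. The logistic function is $\frac14$-Lipschitz, so their total variation distance is at most $\frac14\ln\lambda$. □

## 5 Cluster Sizing

We formulate the problem (Section 5.1) and prove an integral inequality that holds on every graph (Section 5.2). We then derive the sufficient capacity (Section 5.3), show that it is necessary (Section 5.4), and treat equal-size clusters (Section 5.5).

### 5.1 Problem Formulation

The sizing problem is

$$\textbf{(P1)}:\quad\text{find a }(\lambda,\delta)\text{-fair }D\text{ with }|D|=N\text{ and }0<D_j\le c_j\text{ for all }j.$$

Let $K(M,\lambda,\delta)$ be the infimum of the slacks for which P1 is solvable on every connected $M$-vertex graph.

We first explain why $\delta>0$ is needed. We use the Motzkin–Straus inequality [11]:

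$$x^\top Bx\ge|x|^2/\alpha\qquad(x\ge0).\tag{3}$$

**Theorem 2:** *On every graph, $\inf_{D>0}\max_j(BD)_j/\min_j(BD)_j\le\sqrt\alpha$. For each $k\geq 1$, equality holds for a connected graph with $k^2+k$ vertices and $\alpha=k^2$.*

*Proof:* Suppose that no $x\ge0$ satisfies $\mathbf 1\le Bx\le\sqrt\alpha\,\mathbf 1$. By Farkas' lemma, there are $y,z\ge0$ with $By\le Bz$ and $|y|>\sqrt\alpha|z|$. This contradicts

$$|y|^2/\alpha\le y^\top By\le y^\top Bz=z^\top By\le z^\top Bz\le|z|^2.$$

So such an $x$ exists, and we take $D=x+\epsilon\mathbf 1$ with $\epsilon\to0$.

For equality, attach $k$ leaves to each vertex of a $k$-clique. For any $D$, the $k$ clique loads and the $k^2$ leaf loads have the same sum, namely $kD(\text{clique})+D(\text{leaves})$. Their averages therefore differ by a factor $k$. □

### 5.2 An Integral Inequality over Load Levels

We need a set of aggregators whose loads lie in a narrow window, although the loads depend on the set. The next lemma produces such self-consistent configurations as the window slides.

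**Lemma 1:** *Let $B$ be a real symmetric matrix. Let $U(s,\ell)$ be smooth on $[s_0,s_1]\times\mathbb R^M$, with bounded first and second derivatives, $U(s_0,\cdot)\equiv U_0$ and $U(s_1,\cdot)\equiv0$. Let $h$ be bounded and upper semicontinuous, and suppose that*

$$\ell=B\nabla_\ell U(s,\ell)\quad\Longrightarrow\quad-\partial_sU(s,\ell)\le h(s).$$

*Then $U_0\le\int_{s_0}^{s_1}h(s)\,ds$.*

*Proof:* Since $h$ is a decreasing limit of continuous functions, we may assume that it is continuous. Fix $\epsilon>0$ and put $V(s,\ell)=B\nabla_\ell U(s,\ell)-\ell$.

On the closed set $\{-\partial_sU\ge h+\epsilon\}$, the function $\|V\|$ has no zero, and it tends to infinity with $\|\ell\|$. It is thus bounded away from zero there. As $\partial_sU$ and $h$ are bounded, some $R>0$ satisfies

$$\partial_sU+R\|V\|^2\ge-h-\epsilon\quad\text{everywhere}.\tag{4}$$

Define $E(s,z)=U(s,Bz)-\frac12z^\top Bz$. By the symmetry of $B$, we have $\nabla_zE=V(s,Bz)$. Consider the globally Lipschitz equation

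$$z'(s)=R\,V(s,Bz(s)).\tag{5}$$

By (4), every solution satisfies $\frac d{ds}E(s,z(s))\ge-h(s)-\epsilon$.

Let $P$ be the orthogonal projection onto the span of the eigenvectors of $B$ with nonpositive eigenvalues. We claim that some solution has $Pz(s_0)=z(s_0)$ and $Pz(s_1)=0$. The right side of (5) is $-RBz$ plus a bounded term. Variation of constants gives

$$z(s_1)=e^{-R(s_1-s_0)B}z(s_0)+v(z(s_0)),$$

where $v$ is continuous and bounded. The map $\xi\mapsto-e^{R(s_1-s_0)B}Pv(\xi)$ sends the range of $P$ continuously into a bounded subset of itself. By Brouwer's theorem it has a fixed point, which is the required initial value.

For this solution, $E(s_0,z(s_0))\ge U_0$ and $E(s_1,z(s_1))\le0$. Hence $U_0\le\int_{s_0}^{s_1}(h+\epsilon)\,ds$. Let $\epsilon\to0$. □

For positive capacities $c$ and $\theta>0$, define

$$m_\lambda(\theta)=\max\{|x|:\ 0\le x\le c,\ \ \theta\le(Bx)_j\le\lambda\theta\text{ whenever }x_j>0\}.\tag{6}$$

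The constraints are closed in $(\theta,x)$ and allow $x=0$. So the maximum exists and is upper semicontinuous in $\theta$.

**Lemma 2:** *For every graph, connected or not, and every $\lambda>1$,*

$$\int_0^\infty m_\lambda(\theta)\,\frac{d\theta}\theta\ \ge\ \kappa(\lambda)\,|c|.\tag{7}$$

*Proof:* Put $r=\min\{\lambda,2\}$ and $g=\sqrt{\lambda/r}$. Choose a smooth function $\psi$, supported in $[1,rg]$, with $0\le\psi(u)\le\min\{1,r/u\}$ there. Let $\Psi(u)=\int_0^u\psi$. We can make $\Psi(\infty)$ arbitrarily close to

$$r-1+r\ln g=\tfrac r2\kappa(\lambda).$$

Fix $a>0$, and set $e^{s_0}=a/(4\lambda)$ and $A=a+e^{-s_0}\max_j(Bc)_j$. Choose a smooth function $\chi\ge a/4$ on $\mathbb R$ such that:

- $\chi'$ has compact support and $0\le\chi'\le1$;
- $\chi(t)=t$ on $[a,A]$, and $\chi'\ge\frac12$ on $[0,a]$.

In particular, $\chi(t)\ge t$ on $[0,A]$. Set $e^{s_1}=\sup\chi$ and

$$U(s,\ell)=\sum_jc_j\Psi(u_j),\qquad u_j=e^{-s}\chi(\ell_j).$$

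Since $rg\le\lambda$, we have $U(s_0,\cdot)\equiv\Psi(\infty)|c|$ and $U(s_1,\cdot)\equiv0$. Writing $y=\nabla_\ell U$, we find

$$y_j=c_je^{-s}\psi(u_j)\chi'(\ell_j),\qquad-\partial_sU=\sum_jc_j\psi(u_j)u_j.$$

Suppose that $\ell=By$. Since $0\le y\le e^{-s_0}c$, every $\ell_j$ lies in $[0,A]$.

*Case $e^s>a$.* If $\psi(u_j)>0$, then $\chi(\ell_j)>a$, so $\ell_j=e^su_j$ and $\chi'(\ell_j)=1$. Define

$$x_j=c_j\psi(u_j)\max\{1,u_j/r\}.$$

Then $0\le x\le c$ and $e^sy\le x\le ge^sy$. On the support of $x$, it follows that

$$e^{2s}\le e^{2s}u_j\le(Bx)_j\le ge^{2s}u_j\le\lambda e^{2s}.$$

Therefore $-\partial_sU\le r|x|\le r\,m_\lambda(e^{2s})$.

*Case $e^s\le a$.* Since $B_{jj}=1$, we have $y_j\le\ell_j\le\chi(\ell_j)=e^su_j$. Thus $c_j\psi(u_j)\le2e^sy_j\le2e^{2s}u_j$, and $-\partial_sU\le2M\lambda^2e^{2s}$.

Apply Lemma 1 with $h(s)=r\,m_\lambda(e^{2s})+2M\lambda^2e^{2s}\mathbf 1[e^s\le a]$. Substituting $\theta=e^{2s}$ gives

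$$\Psi(\infty)|c|\le\frac r2\int_0^\infty m_\lambda(\theta)\frac{d\theta}\theta+M\lambda^2a^2.$$

Let $a\to0$ and then $\Psi(\infty)\to\frac r2\kappa(\lambda)$. □

### 5.3 Sufficient Capacity

Let $c_{\min}=\min_jc_j$ and $\Gamma=\max_j(Bc)_j/c_{\min}$. For equal capacities, $\Gamma=\Delta+1$.

**Theorem 3:** *Let $\lambda>1$ and $0<\delta<1$. If*

$$|c|\ge\frac{\ln(e\lambda\Gamma)}{\kappa(\lambda)}\,N,$$

*then there is a $(\lambda+\delta,\delta)$-fair vector $D$ with $|D|=N$ and $0<D\le c$. The spectral gap of $S(D)$ is at least $\nu^2$ times that of $S(c)$, where $\nu=\delta/(2\lambda\Gamma)$.*

*Proof:* Let $m^*$ be the largest value of $|x|$ over all $0\le x\le c$ whose loads on the support agree up to a factor $\lambda$. It is attained by compactness.

A vector feasible in (6) has entries at most $\lambda\theta$. It therefore stays below $c$ after multiplication by $c_{\min}/(\lambda\theta)$, and so

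$$m_\lambda(\theta)\le m^*\min\{1,\lambda\theta/c_{\min}\}.$$

Also $m_\lambda(\theta)=0$ for $\theta>\Gamma c_{\min}$. Lemma 2 gives $\kappa(\lambda)|c|\le m^*\ln(e\lambda\Gamma)$, so $m^*\ge N$.

Let $x$ attain $m^*$, with support $W$ and loads in $[\theta,\lambda\theta]$ on $W$. Some $x_j$ equals $c_j$, since otherwise $x$ could be scaled up. Hence $c_{\min}\le\lambda\theta$ and $Bc\le\Gamma\lambda\theta\mathbf 1$. Moreover, a maximal independent set $I$ dominates $G$, so $m^*\ge c_{\min}|I|\ge|c|/\Gamma$.

Now turn the unused aggregators into relays by setting $D=(1-\nu)x+\nu c$. Then $\nu c\le D\le c$ and $x\le D\le x+\nu c$. We check the three conditions of Definition 1.

- The loads on $W$ lie in $[\theta,\lambda\theta(1+\nu\Gamma)]\subseteq[\theta,(\lambda+\delta)\theta]$.
- The data share outside $W$ is at most $\nu|c|/m^*\le\nu\Gamma\le\delta$.
- Since $|D|\le2m^*$ and $D^\top BD\ge\theta m^*$, the influence outside $W$ is at most $\nu c^\top BD/(\theta m^*)\le2\nu\Gamma\lambda=\delta$.

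The spectral gap is the minimum, over nonconstant $f$, of

$$\frac{\frac12\sum_{j,k}B_{jk}D_jD_k(f_j-f_k)^2}{\min_t\sum_jD_j(BD)_j(f_j-t)^2}.$$

So $\nu c\le D\le c$ gives the gap bound. Finally, scale $D$ down to total $N$, which changes neither fairness nor $S$. □

**Remark 2:** *For equal capacities, every resulting cluster has size at least $\nu N/M$. Rounding to whole workers changes each size and load by a relative amount at most $M/(\nu N)$.*

### 5.4 Necessary Capacity

The hard topology is a chain of groups whose degrees grow slowly and geometrically. High-degree groups must be thinned to keep their loads down. The lowest group in use has populated groups on one side only, which makes its load too small unless its degree is large. These two effects produce exactly the constant (1).

**Theorem 4:** *Fix $\lambda>1$ and $\kappa'>\kappa(\lambda)$. There is $\delta>0$ such that, for all large $M$, some connected $M$-vertex graph has no $(\lambda,\delta)$-fair $D\in[0,1]^M$ with $|D|\ge\kappa'M/\ln M$.*

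*Proof:* *Step 1: Parameters.* Take $\tau\in(0,1/\lambda)$, an integer $t\ge1$, $\rho=\tau^{1/t}$ and $q\in(1,\rho^{-1/2}]$. Define

$$\omega=\frac{\lambda q^t(1-\tau)(1-\rho\tau)}{(1+\rho)(1-\lambda\tau)},\qquad\varphi(w)=\int_0^w\min\{1,u\}\frac{du}u,\qquad C_\rho=\sum_{h\ge1}h\rho^{h/2}.$$

As $q\to1$ and then $t\to\infty$, $\omega$ tends to $\lambda(1-\tau)^2/(2(1-\lambda\tau))$. For $\lambda<2$, this equals $2-2/\lambda$ at $\tau=2/\lambda-1$. For $\lambda\ge2$, it tends to $\lambda/2$ as $\tau\to0$. In both cases, applying $\varphi$ gives $\kappa(\lambda)$. We can thus fix $\tau$, $t$ and $q$, in this order, so that

$$\varphi(\omega)+2(C_\rho+1)\ln q<\kappa'.\tag{8}$$

Below, $C$ denotes constants depending only on the fixed parameters.

*Step 2: The graph.* For $h,i\in\mathbb Z$, put

$$k_h=\frac{1-\rho}{1+\rho}\rho^{|h|},\qquad d_i=q^{2i}\ln^2M,\qquad Z=\sum_hq^hk_h\in[1,\infty).$$

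Let $J$ be the largest integer with $d_J\le M/\ln^2M$. Take disjoint groups $V_1,\dots,V_J$, each of size

$$b=\lfloor M/J\rfloor=(2\ln q+o(1))M/\ln M.$$

Join distinct vertices of $V_i$ and $V_j$ independently with probability $p_{ij}=\sqrt{d_id_j}\,k_{i-j}/b$, including when $i=j$. Add a path through all $M$ vertices to ensure connectivity.

For a sequence $\xi$ with values in $[0,1]$, supported in $\{1,\dots,J\}$, define

$$\ell_i(\xi)=\sum_j\sqrt{d_id_j}\,k_{i-j}\xi_j\le Zd_i\qquad(i\in\mathbb Z).$$

Apply Bernstein's inequality and a union bound over the $J^24^b$ pairs $X\subseteq V_i$, $Y\subseteq V_j$. With positive probability, the number of ordered pairs in $X\times Y$ joined by a random edge is always within $Cb(\sqrt{bp_{ij}}+1)$ of $p_{ij}|X||Y|$. Fix such a graph.

By bilinearity, this estimate extends to weights in $[0,1]$. We have $\sum_j(\sqrt{bp_{ij}}+1)\le C\sqrt{d_i}$, because $q\rho<1$ and $J\le C\ln M$. The diagonal and the path add at most 3 to each load. Hence, for all $x,y\in[0,1]^M$ with group means $\bar x,\bar y$,

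$$\Big|\frac1b\sum_{v\in V_i}x_v(By)_v-\bar x_i\,\ell_i(\bar y)\Big|\le C\sqrt{d_i}\qquad(1\le i\le J).\tag{9}$$

*Step 3: Reduction to groups.* Suppose that the theorem fails for these graphs. Then along a sequence with $M\to\infty$ and $\delta\to0$ there are $(\lambda,\delta)$-fair vectors $D\in[0,1]^M$ which, after scaling down, satisfy $|D|=\kappa'M/\ln M$.

Take $W$ and $\theta$ from Definition 1. Let $x$ be the restriction of $D$ to $W$, and let $\xi=\bar x$. The influence condition gives

$$x^\top B(D-x)\le(D-x)^\top BD\le\frac\delta{1-\delta}x^\top BD\le C\delta\theta b.$$

Applying (9) with $y=x$ and with $y=D$, we obtain

$$\theta\xi_i-C\delta\theta-C\sqrt{d_i}\le\xi_i\ell_i(\xi)\le\lambda\theta\xi_i+C\sqrt{d_i},\tag{10}$$

$$\theta\xi_i\le Zd_i\xi_i+C\sqrt{d_i}.\tag{11}$$

Since $\ell_i(\xi)\ge k_0d_i\xi_i$, Eq. (10) gives $\xi_i\le C\theta/d_i+Cd_i^{-1/4}$. When $d_i\le\theta/(2Z)$, Eq. (11) gives $\xi_i\le Cd_i^{-1/2}$.

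Put $\epsilon=(\delta+1/\ln M)^{1/3}$, and call $i$ *heavy* if $\xi_i\ge\epsilon$. The sum of $\xi_i$ over the other indices is at most

$$C\sum_{i\ge1}d_i^{-1/4}+\sum_{i:\,d_i>\theta/(2Z)}\min\{\epsilon,C\theta/d_i\}=o(1).\tag{12}$$

In particular, heavy indices exist. For heavy $i$ we have $\delta\theta\le\epsilon^2\theta\xi_i$ and $\sqrt{d_i}\le\epsilon^3d_i\le C\epsilon\,\xi_i\ell_i(\xi)$. So (10) yields, uniformly over heavy $i$,

$$(1-o(1))\theta\le\ell_i(\xi)\le\Theta,\qquad\text{where }\Theta=(1+o(1))\lambda\theta.\tag{13}$$

Let $\xi'$ keep only the heavy entries of $\xi$, and put $\ell'_i=\ell_i(\xi')$. Then $\ell_i(\xi)-Z\epsilon d_i\le\ell_i'\le\ell_i(\xi)$. At every non-heavy $i\in\mathbb Z$, the form of $k_h$ gives

$$q\,\ell'_{i-1}+q^{-1}\ell'_{i+1}=(\rho+\rho^{-1})\,\ell'_i.$$

Now $q+q^{-1}<\rho+\rho^{-1}$, and $\ell_i'\to0$ as $i\to\pm\infty$. The maximum of $\ell'$ is therefore attained at a heavy index, so

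$$\ell'_i\le\Theta\qquad\text{for all }i\in\mathbb Z.\tag{14}$$

*Step 4: The lowest heavy group.* Let $i_0$ be the first heavy index. Since $k_h=\tau k_{h-t}$ for $h\ge t$,

$$
\begin{aligned}
\ell'_{i_0}-\tau q^{-t}\ell'_{i_0+t}&=d_{i_0}\sum_{h=0}^{t-1}q^h(k_h-\tau k_{t-h})\,\xi'_{i_0+h}\\
&\le d_{i_0}q^t\,\frac{(1-\tau)(1-\rho\tau)}{1+\rho}.
\end{aligned}
$$

By (13) and (14), the left side is at least $(1-\lambda\tau-o(1))\theta-Z\epsilon d_{i_0}$. Hence

$$\Theta/d_{i_0}\le\omega+o(1).\tag{15}$$

*Step 5: The total size.* We have $Z\sum_j\xi_j'=\sum_{i\in\mathbb Z}\ell_i'/d_i$. The terms with $i<i_0$ sum to at most $\sum_{h\ge1}hq^hk_h\le C_\rho$. By (14), each remaining term is at most $Z\min\{1,\Theta/d_i\}$. Comparison with an integral gives

$$\sum_j\xi_j'\le C_\rho+1+\frac{\varphi(\Theta/d_{i_0})}{2\ln q}.$$

Finally, $(1-\delta)|D|\le|x|\le b\sum_j\xi_j+J$. Using (12) and (15) and passing to the limit, we get $\kappa'\le\varphi(\omega)+2(C_\rho+1)\ln q$. This contradicts (8). □

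Theorems 3 and 4 together answer our question.

**Corollary 2:** *For every $\lambda>1$,*

$$\lim_{\delta\to0}\liminf_{M\to\infty}\frac{K(M,\lambda,\delta)}{\ln M}=\lim_{\delta\to0}\limsup_{M\to\infty}\frac{K(M,\lambda,\delta)}{\ln M}=\frac1{\kappa(\lambda)}.$$

*Moreover, a slack $K=K(M)$ allows $\|\pi-\beta\|_1\to0$ uniformly over connected topologies if and only if $K/\ln M\to\infty$.*

*Proof:* Apply Theorem 3 with $\lambda'<\lambda$ and tolerance $\min\{\delta,\lambda-\lambda'\}$, and let $\lambda'\to\lambda$. This gives $K(M,\lambda,\delta)\le\ln(e\lambda M)/\kappa(\lambda)$. Conversely, dividing a solution of P1 by the capacity gives a fair vector in $[0,1]^M$ of total $M/K$. For small $\delta$ and large $M$, Theorem 4 then forces $K>\ln M/\kappa'$.

If $K/\ln M\to\infty$, the upper bound and Corollary 1 give vanishing bias. Otherwise $K\le A\ln M$ along a subsequence, for some constant $A$. Choose $\lambda$ with $\kappa(\lambda)<1/A$, and take $\delta$ and the graphs from Theorem 4 with $\kappa'=1/A$.

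Whenever $\pi_j/\beta_j\notin[\lambda^{-1/2},\lambda^{1/2}]$, we have $|\pi_j-\beta_j|\ge(1-\lambda^{-1/2})\max\{\pi_j,\beta_j\}$. No feasible vector is $(\lambda,\delta)$-fair, so $\|\pi-\beta\|_1\ge(1-\lambda^{-1/2})\delta$. □

### 5.5 Equal-Size Clusters

Requiring all non-relay clusters to have the same size costs nothing asymptotically. In graph terms, this is the following statement.

**Theorem 5:** *For every fixed $\lambda>1$,*

$$\mathrm{reg}(M,\lambda)=(\kappa(\lambda)+o(1))\,\frac M{\ln M}.$$

*Proof:* The indicator of an induced subgraph with degree ratio at most $\lambda$ is $(\lambda,0)$-fair. So Theorem 4 gives the upper bound.

For the lower bound we use two standard facts [12].

- *Chernoff bound.* A sum of independent $[0,1]$-valued variables with mean at most $u$ deviates from its mean by more than $v\le u$ with probability at most $2e^{-v^2/(3u)}$.
- *Local lemma.* Suppose that each event has probability at most $p_0$ and is mutually independent of all but $d$ others. If $ep_0(d+1)\le1$, then with positive probability none occurs.

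Fix any $M$-vertex graph, and let $n$ be the largest order of an induced subgraph with degree ratio at most $\lambda$. Fix $\lambda'\in(1,\lambda)$ and $\epsilon\in(0,\frac13)$ with $\lambda'+2\epsilon\le\lambda(1-3\epsilon)$. Take $c=\mathbf 1$, and let $x\ne0$ attain $m_{\lambda'}(\theta)$.

Independent sets are regular, so $\alpha\le n$. Since $x^\top Bx\le\lambda'\theta|x|$, Eq. (3) gives

$$m_{\lambda'}(\theta)\le\lambda'\theta n.\tag{16}$$

For $\theta\ge\sqrt{\ln M}$ and large $M$, we round $x$ in two stages.

*First stage.* Put $p=\ln^{-2}M$. Independently replace each $x_j<p$ by $p$ with probability $x_j/p$, and by $0$ otherwise. A load on the support changes by more than $\epsilon\theta$ with probability at most $2e^{-\epsilon^2\theta/(3\lambda p)}=o(1/M)$. Since $|x|\ge\theta$, the same bound holds for a change of more than $\epsilon|x|$ in the total. Fix an outcome $x'$ with none of these deviations. All its nonzero entries are at least $p\ge\theta^{-4}$.

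*Second stage.* Partition the support of $x'$ greedily into parts of weight between $\theta/2$ and $2\theta$. Put each $j$ into a set $W$ independently with probability $x_j'$.

Consider each part, and each closed neighborhood within the support. Call such a set bad if its number of selected vertices differs from its weight by more than $\epsilon\theta$. Its weight is at most $2\lambda\theta$, so it is bad with probability at most $2e^{-\epsilon^2\theta/(6\lambda)}$.

Each of these sets has at most $2\lambda\theta^5$ vertices, and each vertex lies in at most $2\lambda\theta^5+1$ of them. The dependency degree is thus $O(\theta^{10})$, and the local lemma gives an outcome with no bad set.

In this outcome, $|W|\ge(1-2\epsilon)|x'|\ge(1-3\epsilon)|x|$. All degrees in $G[W]$ lie between $(1-2\epsilon)\theta-1\ge(1-3\epsilon)\theta$ and $(\lambda'+2\epsilon)\theta$. Therefore

$$m_{\lambda'}(\theta)\le n/(1-3\epsilon)\qquad(\theta\ge\sqrt{\ln M}).\tag{17}$$

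As $m_{\lambda'}(\theta)=0$ for $\theta>M$, inserting (16) and (17) into Lemma 2 yields

$$\kappa(\lambda')M\le n\Big(\lambda'\sqrt{\ln M}+\frac{\ln M}{1-3\epsilon}\Big).$$

Let $M\to\infty$, then $\epsilon\to0$, and then $\lambda'\to\lambda$. □

## 6 Performance Evaluation

We compute the sample weights on the $4\times4$ grid of [1]. These are exact calculations, and no training experiments were run.

Let $a$, $b$ and $c$ be the average cluster sizes at the corner, side and central aggregators. Counting adjacencies shows that the average loads of these classes are $a+2b$, $a+2b+c$ and $2b+3c$. Table 3 applies these formulas to three choices of sizes.

TABLE 3: Sample weights on the $4\times4$ grid.

| Sizes | $(a,b,c)$ | Average loads | Largest / smallest weight |
|---|---|---|---|
| Averages reported in [1, Sec. 6.2.4] | $(3,\ 6.125,\ 10.25)$ | $15.25,\ 25.5,\ 43$ | at least $2.81$ |
| Equal | $(6.25,\ 6.25,\ 6.25)$ | $18.75,\ 25,\ 31.25$ | $5/3$ |
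| Full sides, small relays | $(2,\ 11,\ 1)$ | $24,\ 25,\ 25$ | $25/24$ |

Favoring the best-connected aggregators makes the weights less equal than uniform sizing does. The last row has the structure used in Theorem 3. It places 100 workers, at most 11 per cluster, and equalizes their weights to within 4.2%. This comparison concerns weights only. FedUC also balances labels across clusters, which reduces the harm done by unequal weights.

## 7 Conclusion

We determined the capacity needed to make size-weighted aggregation fair by choosing cluster sizes. For a weight ratio $\lambda>1$, the worst-case slack is $(1+o(1))\ln M/\kappa(\lambda)$, and the same function $\kappa$ gives the exact asymptotics for nearly regular induced subgraphs.

Three limitations remain. The sizes come from Brouwer's theorem, and we have no polynomial-time algorithm for finding them. The capacity model lets any worker join any aggregator. Finally, small relay clusters can slow mixing, and we do not know whether the factor $\nu^2$ in Theorem 3 can be improved.
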